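# Optimal Design Distributions for Steady-State Bias Correction in Off-Policy TD Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy value prediction with $k$ linear features and discount factor $\gamma$, where one-step temporal difference (TD) updates are reweighted towards a design distribution $q$. Sowmya, Kesari and Joseph bound the error of this method by a constant times the best approximation error under $q$. They assume a Hurwitz and diagonalizable update matrix, and their constant can be arbitrarily large. We determine the best worst-case constant that a choice of design can deliver. It is exactly $1/\sqrt{1-\gamma^2}$, the classical on-policy constant, whereas earlier analyses of emphatic and occupancy weighting give $1/(1-\gamma)$. The optimal design is always stable, and an online algorithm converges to its solution almost surely without a density model. We then solve the design problem in the supremum norm. For $k\ge2$ the optimal constant has order $\sqrt{k/(1-\gamma^2)}$, with leading coefficient one as $k\to\infty$ and $\gamma\to1$. If the support of the design is bounded independently of the number of states, the optimal order rises to $\sqrt k/(1-\gamma)$.

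## 1 Introduction

A reinforcement learning agent often has to evaluate one policy from data produced by another. Importance ratios repair the mismatch between the actions of the two policies, but states still arrive with the frequencies of the behaviour policy. Under function approximation these frequencies decide where TD learning converges, and whether it converges at all (Tsitsiklis & Van Roy, 1997; Kolter, 2011).

Sowmya et al. address this steady-state bias by fitting a mixture $h$ to the stationary distribution $\nu_b$ of the behaviour policy. They multiply each update by $q/h$, for a design $q$ chosen by the user. Their main result (Theorem 6) states that the limit $x$ satisfies

$$\|\Phi x-V_\pi\|_{\nu_b}\le C\,\min_w\|\Phi w-V_\pi\|_q. \tag{1}$$

It assumes that the update matrix is Hurwitz and diagonalizable. The constant involves the spectral abscissa and eigenvectors of that matrix, the features, and the model error $K=\max_s\nu_b(s)/h(s)$. This leaves open which design should be used and how small $C$ can be made.

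In this paper, we answer both questions, for (1) and for its analogue in the supremum norm. The table gives the worst-case constant under the best design.

| Guarantee | Upper bound | Lower bound |
|---|---|---|
| Inequality (1) | $1/\sqrt{1-\gamma^2}$ | $1/\sqrt{1-\gamma^2}$ |
| Supremum norm | $\sqrt{k/(1-\gamma^2)}+\sqrt k+1$ | $(1-o(1))\sqrt{k/(1-\gamma^2)}$ |
| Supremum norm, bounded support | $\frac{1+\gamma}{1-\gamma}\sqrt k+1$ | $\frac{1+\gamma}{1-\gamma}p_k-1$ |

Here $o(1)$ vanishes as $k\to\infty$ and $\gamma\to1$. The number $p_k$ is at least $\sqrt{k/3}$, and at least $\sqrt k-1$ for infinitely many $k$. In each upper bound, stability is a conclusion and not a hypothesis.

The closest earlier work concerns emphatic TD (Sutton et al., 2016; Yu, 2015). Hallak et al. (2016) gave its trace a free decay rate $\beta$, so that the design is a $\beta$-discounted occupancy. Gelada & Bellemare (2019) and van der Laan & Kallus (2026) learn the same designs through density ratios. The error analyses of Hallak et al. and of van der Laan & Kallus use a contraction of worst-case modulus $\gamma/\sqrt\beta$ in the design norm. After passing to $\nu_b$, the uniform constant obtained in (1) is at best $[(1-\beta)(1-\gamma^2/\beta)]^{-1/2}$. This is at least $1/(1-\gamma)$ and diverges at $\beta=\gamma^2$. We show that the second factor can be deleted, and that $\beta=\gamma^2$ is optimal among all designs. The recursion we use is that of Hallak et al.; our contribution is the guarantees and their optimality.

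The on-policy constant goes back to Tsitsiklis & Van Roy (1999). Schapire & Warmuth (1996) prove related bounds for individual sequences, and Mou et al. (2023) prove on-policy lower bounds. Yu & Bertsekas (2010) and Amortila et al. (2023) give instance-dependent constants for a fixed sampling distribution. These can be smaller than ours on a given problem, but for TD they are unbounded over problems. In the supremum norm we use the theorem of Kiefer & Wolfowitz (1960), as Lattimore et al. (2020) do for Monte Carlo returns drawn from a simulator.

## 2 Background

Consider a Markov decision process with finite state space $S$, finitely many actions, and $\gamma\in[0,1)$. The target policy $\pi$ has transition matrix $P$ and mean reward vector $R_\pi$. With $L=I-\gamma P$, its value function is $V_\pi=L^{-1}R_\pi$. We observe one trajectory $s_0,a_0,r_1,s_1,\dots$ of a behaviour policy $\pi_b$, where $r_{t+1}=R(s_t,a_t,s_{t+1})$. The feature matrix $\Phi$ has rows $\phi(s)^\top$, and $\phi_t=\phi(s_t)$. We keep the first three assumptions of Sowmya et al.

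**Assumption 1** (Ergodicity). *The state chain under $\pi_b$ is irreducible and aperiodic, with stationary distribution $\nu_b$.*

**Assumption 2** (Independent Features). *$\Phi$ has full column rank $k$.*

**Assumption 3** (Coverage). *If $\pi(a|s)>0$ then $\pi_b(a|s)>0$. We write $\rho_t=\pi(a_t|s_t)/\pi_b(a_t|s_t)$.*

For a weight vector $d\ge0$, let $\Xi_d=\mathrm{diag}(d)$, $\langle u,v\rangle_d=u^\top\Xi_dv$ and $\|u\|_d^2=\langle u,u\rangle_d$. Unmarked norms are Euclidean. A *design* is a weight vector of total mass one. The TD equation with weights $d$ is

$$A_dx=\Phi^\top\Xi_dR_\pi,\qquad A_d=\Phi^\top\Xi_dL\Phi. \tag{2}$$

When $A_d$ is invertible, we denote the solution by $x_d$. We call $d$ *stable* if $A_d+A_d^\top\succ0$, which implies that $-A_d$ is Hurwitz. The algorithm of Sowmya et al. has $d=\nu_bq/h$.

Stability and an exact density model do not by themselves control $C$. In a classical example, two states both move to the second, $\Phi=(1,2)^\top$ and $R_\pi=V_\pi=(1,0)^\top$. Then $A_q=(1-2\gamma)q_1+4(1-\gamma)q_2$ and $x_q=q_1/A_q$. For $\gamma>1/2$, stable designs make $x_q$ arbitrarily large, while the best approximation error is at most one.

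The following lemma replaces the contraction argument. It keeps track of the slack in the contraction state by state.

**Lemma 1** (Energy Inequality). *Let $d\ge0$ and $m=d-\gamma^2P^\top d$. For every $u\in\mathbb R^S$,*

$$2\langle u,Lu\rangle_d-\|Lu\|_d^2\ \ge\ \sum_sm(s)u(s)^2. \tag{3}$$

*Moreover, every solution $x$ of (2) satisfies*

$$\sum_sm(s)\,(\Phi x-V_\pi)(s)^2\ \le\ \min_w\|\Phi w-V_\pi\|_d^2. \tag{4}$$

*Proof.* The left side of (3) equals $\|u\|_d^2-\|u-Lu\|_d^2=\|u\|_d^2-\gamma^2\|Pu\|_d^2$. Jensen's inequality gives $\|Pu\|_d^2\le\|u\|_{P^\top d}^2$, which proves (3).

Put $E=\Phi x-V_\pi$ and $e=\Phi w-V_\pi$. Equation (2) says that $\Phi^\top\Xi_dLE=0$. Since $E-e$ lies in the range of $\Phi$, we have $\langle E,LE\rangle_d=\langle e,LE\rangle_d$. Hence, by (3),

$$\sum_sm(s)E(s)^2\le2\langle e,LE\rangle_d-\|LE\|_d^2\le\|e\|_d^2.\qquad\square$$

## 3 Our Algorithm

Lemma 1 tells us how to choose the design. To control the error under weights $\nu\ge0$, we make $m$ proportional to $\nu$. Define

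$$q_\nu=(1-\gamma^2)\sum_{j\ge0}\gamma^{2j}(P^\top)^j\nu,\qquad\text{so that}\qquad q_\nu-\gamma^2P^\top q_\nu=(1-\gamma^2)\nu. \tag{5}$$

The vector $q_\nu$ has the same mass as $\nu$. It depends on the unknown matrix $P$, but a scalar trace realizes it.

---
**Algorithm 1:** Off-policy TD with the design $q_\nu$

**Input:** interest functions $\iota_t:S\to[0,\infty)$, and step-sizes $\beta_t=c/(t+1)$ with $c>0$.

Set $\zeta_{-1}=\rho_{-1}=0$. For each transition $(s_t,a_t,r_{t+1},s_{t+1})$:

$$\zeta_t=(1-\gamma^2)\,\iota_t(s_t)+\gamma^2\rho_{t-1}\zeta_{t-1},$$
$$x_{t+1}=x_t+\beta_t\rho_t\zeta_t\big(r_{t+1}+\gamma\phi_{t+1}^\top x_t-\phi_t^\top x_t\big)\phi_t.$$

---

The interest may depend on the data. We require only the following.

**Assumption 4** (Interest). *Almost surely $\iota_t\to\iota$ for a fixed function $\iota$, and $\nu(s)=\iota(s)\nu_b(s)$ satisfies $\Phi^\top\Xi_\nu\Phi\succ0$.*

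For the basic choice $\iota_t\equiv1$ this holds automatically, with $\nu=\nu_b$. We first identify the long-run weighting that the trace produces.

**Lemma 2.** *Under Assumptions 1–4, for every function $G$ of a transition, almost surely*

$$\frac1T\sum_{t<T}\zeta_t\,G(s_t,a_t,s_{t+1})\ \longrightarrow\ \sum_sq_\nu(s)\,\mathbb E_{\pi_b}[G(s_0,a_0,s_1)\mid s_0=s].$$

*Proof.* Consider the two-sided stationary version of the trajectory, which is ergodic. Since $\nu_b>0$, its almost sure properties also hold conditionally on any initial state. Define

$$\zeta^\circ_t=(1-\gamma^2)\sum_{j\ge0}\gamma^{2j}\,\iota(s_{t-j})\,\rho_{t-j}\cdots\rho_{t-1},$$

and let $\zeta^1_t$ be the same expression with $\iota\equiv1$. By Assumption 3,

$$\mathbb E\big[\iota(s_{t-j})\rho_{t-j}\cdots\rho_{t-1}\mathbf 1\{s_t=s\}\big]=((P^\top)^j\nu)(s).$$

Thus $\mathbb E[\zeta_t^\circ\mathbf 1\{s_t=s\}]=q_\nu(s)$ and $\mathbb E\zeta^1_t=1$. Birkhoff's theorem and the Markov property give the claim with $\zeta_t^\circ$ in place of $\zeta_t$.

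For $t>u\ge0$, the two recursions give

$$|\zeta_t-\zeta_t^\circ|\le\gamma^{2(t-u)}\rho_u\cdots\rho_{t-1}\,|\zeta_u-\zeta^\circ_u|+\zeta_t^1\sup_{v>u}\|\iota_v-\iota\|_\infty.$$

The coefficient of $|\zeta_u-\zeta_u^\circ|$ has mean $\gamma^{2(t-u)}$, which is summable in $t$, so it tends to zero almost surely. Hence $\limsup_TT^{-1}\sum_{t<T}|\zeta_t-\zeta_t^\circ|\le\sup_{v>u}\|\iota_v-\iota\|_\infty$. Let $u\to\infty$ and use that $G$ is bounded. $\square$

Yu (2015) proved convergence for the standard emphatic trace. We give a direct averaging argument that covers our decay rate and a learned interest.

**Theorem 1** (Convergence). *Under Assumptions 1–4, $q_\nu$ is stable and $x_t\to x_{q_\nu}$ almost surely.*

*Proof.* Write $A=A_{q_\nu}$. By (3) and (5), $2w^\top Aw\ge(1-\gamma^2)\|\Phi w\|_\nu^2>0$ for $w\ne0$. This proves stability.

The error $y_t=x_t-x_{q_\nu}$ satisfies $y_{t+1}=y_t+\beta_t(n_t-A_ty_t)$, where

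$$A_t=\zeta_t\rho_t\phi_t(\phi_t-\gamma\phi_{t+1})^\top,\qquad n_t=\zeta_t\rho_tr_{t+1}\phi_t-A_tx_{q_\nu}.$$

We have $\|A_t\|+\|n_t\|\le c_0\zeta_t$ for a constant $c_0$. By Lemma 2, almost surely the Cesàro means of $A_t$, $n_t$ and $\zeta_t$ tend to $A$, $0$ and a finite limit, respectively. Fix such a sample path.

Take $0<\delta<1$ and $t_j=\lceil e^{j\delta}\rceil$. If a sequence $z_t$ has Cesàro limit $\bar z$, summation by parts gives $\sum_{t_j\le t<t_{j+1}}\beta_tz_t\to c\delta\bar z$. In particular, $\alpha_j=c_0\sum_{t_j\le t<t_{j+1}}\beta_t\zeta_t$ is $O(\delta)$ for large $j$. Here and below, implied constants do not depend on $\delta$.

Since $\|y_{t+1}-y_t\|\le c_0\beta_t\zeta_t(1+\|y_t\|)$, induction gives

$$\|y_t-y_{t_j}\|\le(e^{\alpha_j}-1)(1+\|y_{t_j}\|),\qquad t_j\le t\le t_{j+1}. \tag{6}$$

Sum the recursion over a block and use (6) to replace $y_t$ by $y_{t_j}$. For all large $j$,

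$$\|y_{t_{j+1}}-(I-c\delta A)y_{t_j}\|\le O(\delta^2)\,(1+\|y_{t_j}\|).$$

Stability gives $\|I-c\delta A\|\le1-c_1\delta$ for some $c_1>0$ and all small $\delta$. Therefore $\limsup_j\|y_{t_j}\|=O(\delta)$, and (6) gives $\limsup_t\|y_t\|=O(\delta)$. Let $\delta\to0$. $\square$

We can now state our replacement for Theorem 6 of Sowmya et al.

**Theorem 2** (Error Bound with the On-Policy Constant). *Under Assumptions 1–4, the limit $x$ of Algorithm 1 satisfies*

$$\|\Phi x-V_\pi\|_\nu\le\frac1{\sqrt{1-\gamma^2}}\,\min_w\|\Phi w-V_\pi\|_{q_\nu}.$$

*In particular, under Assumptions 1–3 alone, the choice $\iota_t\equiv1$ gives (1) with $q=q_{\nu_b}$ and $C=1/\sqrt{1-\gamma^2}$.*

*Proof.* By Theorem 1, $x$ solves (2) with $d=q_\nu$. Substitute (5) into (4). $\square$

Three features of this bound deserve mention.

1. *No spectral hypothesis.* The Hurwitz property is proved, and diagonalizability is not needed.
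2. *No dependence on the problem.* The constant does not involve the features, the mixing time or the distance between the policies.
3. *No density model.* With $\iota_t\equiv1$, the algorithm keeps $O(k)$ numbers.

A density model remains useful when the error is to be measured under another distribution. It should then enter through the interest, where its errors cannot cause instability.

**Corollary 1** (Inexact Density Model). *Let Assumptions 1–3 hold, and let $\mu>0$ be a distribution. Take $\iota_t=\mu/h_t$, where $h_t>0$ converges almost surely to a fixed $h>0$. Put $\bar K=\max_s(\nu_b/h)/\min_s(\nu_b/h)$. Then Algorithm 1 converges almost surely, and its limit satisfies*

$$\|\Phi x-V_\pi\|_\mu\le\sqrt{\frac{\bar K}{1-\gamma^2}}\ \min_w\|\Phi w-V_\pi\|_{q_\mu}.$$

*Proof.* Here $a\mu\le\nu\le a\bar K\mu$ with $a=\min_s(\nu_b/h)$. By (5), $q_\nu\le a\bar Kq_\mu$. Apply Theorems 1 and 2. $\square$

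**Remark 1.** Lemma 1 also applies to the algorithm of Sowmya et al. as it stands. Let $d=\nu_bq/h$, so that $d\le Kq$. Whenever $m=d-\gamma^2P^\top d$ is positive, $d$ is stable and (1) holds with $C^2=K\max_s\nu_b(s)/m(s)$, for all features.

**Remark 2.** If $d=(1-\beta)\nu+\beta P^\top d$ with $0<\gamma^2\le\beta<1$, then

$$m=(1-\gamma^2/\beta)\,d+(\gamma^2/\beta)(1-\beta)\,\nu\ \ge\ (1-\beta)\nu.$$

So the $\beta$-discounted design has constant $(1-\beta)^{-1/2}$. For standard emphatic TD, where $\beta=\gamma$, this improves $1/(1-\gamma)$ to $1/\sqrt{1-\gamma}$ with both norms unchanged.

A guarantee in the supremum norm has a right side that does not depend on the design, and it controls the error at every state. When $A_d$ is invertible, $\Phi x_d=Q_dV_\pi$, where $Q_d=\Phi A_d^{-1}\Phi^\top\Xi_dL$ is a projection onto the range of $\Phi$. Every vector is the value function of some reward. Hence the least constant for which

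$$\|\Phi x_d-V_\pi\|_\infty\le\Gamma(d)\,\min_w\|\Phi w-V_\pi\|_\infty$$

holds for all rewards is the operator norm $\Gamma(d)=\|I-Q_d\|_\infty$. We set $\Gamma(d)=\infty$ if $A_d$ is singular.

We use the following form of the theorem of Kiefer & Wolfowitz (1960). There is a distribution $g$, depending only on $\Phi$ and supported on at most $k(k+1)/2$ states, such that

$$\|\Phi w\|_\infty\le\sqrt k\,\|\Phi w\|_g\qquad\text{for all }w. \tag{7}$$

**Theorem 3** (Uniform Error Bound). *Let Assumptions 1–3 hold. Run Algorithm 1 with $\iota_t(s)=(t+1)g(s)/\max\{1,N_t(s)\}$, where $N_t(s)$ counts the visits to $s$ up to time $t$. Then $x_t\to x_{q_g}$ almost surely, and*

$$\Gamma(q_g)\le\sqrt{\frac k{1-\gamma^2}}+\sqrt k+1.$$

*Proof.* By the ergodic theorem $\iota_t\to g/\nu_b$, and (7) gives $\Phi^\top\Xi_g\Phi\succ0$. So Theorems 1 and 2 apply with $\nu=g$. Let $E=\Phi x_{q_g}-V_\pi$ and $e=\Phi w-V_\pi$. Then $\|E\|_g\le\|e\|_\infty/\sqrt{1-\gamma^2}$. Applying (7) to $E-e$ gives

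$$\|E\|_\infty\le\|e\|_\infty+\sqrt k\,\big(\|E\|_g+\|e\|_\infty\big).\qquad\square$$

Only the states in the support of $g$ need counters. The design $q_g$ itself may charge every state. If a design has small support, its weights $q/\nu_b$ can be estimated consistently from a few counters, and no trace is needed. Stable designs of this kind always exist, although our construction uses $P$.

**Theorem 4** (Sparse Designs). *Under Assumption 2, there is a stable design $q$ on at most $k(k+1)/2+1$ states with*

$$\Gamma(q)\le\frac{1+\gamma}{1-\gamma}\sqrt k+1.$$

*Proof.* Let $d$ be the design that solves $d=(1-\gamma)g+\gamma P^\top d$. Since $2\langle u,Pu\rangle_d\le\|u\|_d^2+\|u\|^2_{P^\top d}$,

$$2\langle u,Lu\rangle_d-(1-\gamma)\|u\|_d^2\ge(1-\gamma)\|u\|_g^2. \tag{8}$$

For $u=\Phi w$, the left side is the $d$-average of quadratic forms in $w$, one for each state. These forms lie in a space of dimension $k(k+1)/2$. By Carathéodory's theorem, some design $q$ on at most $k(k+1)/2+1$ states has the same average. Thus (8) holds for $q$ on the range of $\Phi$, and $q$ is stable.

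Put $e=\Phi w-V_\pi$ and $u=\Phi(x_q-w)$. By (2),

$$\langle u,Lu\rangle_q=-\langle u,Le\rangle_q\le(1+\gamma)\|e\|_\infty\|u\|_q.$$

Consequently

$$(1-\gamma)\|u\|_g^2\le2(1+\gamma)\|e\|_\infty\|u\|_q-(1-\gamma)\|u\|_q^2\le\frac{(1+\gamma)^2}{1-\gamma}\|e\|_\infty^2.$$

Now apply (7) and the triangle inequality. $\square$

## 4 Hard Instances & Optimality Results

We now construct problems on which no design does better, even one chosen with full knowledge of the dynamics.

### 4.1 A Four-State Chain

**Theorem 5** (Optimality of Theorem 2). *For every $\gamma\in[0,1)$ there is a problem with four states and one feature, satisfying Assumptions 1–3, on which (1) fails for $x=x_q$ for every design $q$ and every $C<1/\sqrt{1-\gamma^2}$.*

*Proof.* The states are the pairs $(y,z)\in\{\pm1\}^2$. From $(y,z)$ the chain moves to $(z,z')$, where $z'=z$ with probability $(1+\gamma)/2$. Take $\pi_b=\pi$, feature $z$ and reward $y-\gamma z$. The chain is irreducible and aperiodic, $V_\pi(y,z)=y$, and $\mathbb E_{\nu_b}[yz]=\gamma$.

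For a design $q$, put $a=\mathbb E_q[yz]$. Then $A_q=1-\gamma^2$, so $x=(a-\gamma)/(1-\gamma^2)$. The squared error is

$$\|\Phi x-V_\pi\|_{\nu_b}^2=1-2\gamma x+x^2>0.$$

Substituting $a=\gamma+(1-\gamma^2)x$, we obtain

$$\min_w\|\Phi w-V_\pi\|_q^2=1-a^2=(1-\gamma^2)\big[1-2\gamma x-(1-\gamma^2)x^2\big]\le(1-\gamma^2)\,\|\Phi x-V_\pi\|_{\nu_b}^2.\qquad\square$$

### 4.2 A Walk in the Unit Ball

Let $\Gamma^*(k,\gamma)=\sup_{P,\Phi}\inf_q\Gamma(q)$, where the supremum is over finite chains with $k$ independent features. Any such chain satisfies Assumptions 1 and 3 once the behaviour policy is given a second action that jumps to a uniform state.

In the construction below, each state remembers the previous feature vector. This prevents any design from cancelling the small random moves of the features.

**Theorem 6** (Optimality of Theorem 3). *For $k\ge2$ and $\gamma\in[1/2,1)$,*

$$\Gamma^*(k,\gamma)\ge\max\Big\{\frac1{500},\ 1-4k^{-1/3}-11(1-\gamma^2)^{1/4}\Big\}\sqrt{\frac k{1-\gamma^2}}.$$

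*Proof.* Put $\sigma=\sqrt{1-\gamma^2}$ and fix $0<\delta<\sigma$.

*Step 1: the chain.* Let $X$ be the set of points of $(\delta/\sqrt k)\mathbb Z^k$ in the closed unit ball. A point of norm at most $1-\delta$ can be rounded at random, without bias, to a corner of its grid cell. That corner is within distance $\delta$ and lies in $X$. In particular, every such point is in the convex hull of $X$.

Given $z\in X$, draw a uniform index $j\in\{1,\dots,k\}$ and a uniform sign $\epsilon$. With $e_j$ the $j$th unit vector, set

$$z^\circ=(\gamma-\epsilon\sigma z_j)\,z+\epsilon\sigma e_j.$$

Expanding the square gives

$$\|z^\circ\|^2=1-\sigma^2z_j^2-(\gamma-\epsilon\sigma z_j)^2(1-\|z\|^2)\le1.$$

Let $z'$ be the random rounding of $(1-\delta)z^\circ$, and let $p(z,\cdot)$ be its law. Then $\mathbb Ez'=(1-\delta)\gamma z$. With $c=(1-\delta)(\gamma-\epsilon\sigma z_j)$ we can write

$$z'=cz+\eta,\qquad|c|\le1+\sigma,\qquad\|\eta\|\le2\sigma,\qquad\mathbb E[\eta\mid j,\epsilon]=(1-\delta)\epsilon\sigma e_j. \tag{9}$$

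Take $S=X\times X$. The state $(y,z)$ has feature vector $z$ and moves to $(z,z')$ with probability $p(z,z')$.

Fix a design $q$. Let $\bar q$ be its second marginal and $\Sigma=\sum_z\bar q(z)zz^\top$. Then $A_q=(1-(1-\delta)\gamma^2)\Sigma$, so we may assume $\Sigma\succ0$. Every predecessor of $(z,z')$ has feature vector $z$. The corresponding column of $\Phi^\top\Xi_qL$ is therefore

$$Z(z,z')=q(z,z')\,z'-\gamma\,\bar q(z)p(z,z')\,z, \tag{10}$$

and

$$\|Q_q\|_\infty=\frac1{1-(1-\delta)\gamma^2}\,\max_{v\in X}\sum_{s\in S}\big|v^\top\Sigma^{-1}Z(s)\big|. \tag{11}$$

*Step 2: a norm adapted to the design.* Let $b_1\ge\dots\ge b_k$ be the eigenvalues of $\Sigma^{-1}$. Fix $r\in\{1,\dots,k\}$ and put $\theta=b_r$. Let $B$ have the same eigenvectors as $\Sigma^{-1}$ and eigenvalues $\min\{b_i,\theta\}$. With $\tau=\operatorname{tr}B/k$, we have $\|B\|=\theta\le k\tau/r$.

For $\omega$ uniform on $\{\pm1\}^k$, define the norm $N(u)=\mathbb E|\omega^\top Bu|$. It satisfies

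$$\max\big\{\|Bu\|_\infty,\ \|Bu\|/\sqrt3\big\}\le N(u)\le\|Bu\|. \tag{12}$$

The bound with $\sqrt3$ follows from Hölder's inequality and $\mathbb E(\omega^\top u)^4\le3\|u\|^4$. The other two follow from Jensen's inequality.

The sum in (11) is convex in $v$, so the maximum may be taken over the convex hull of $X$. Since $\|\Sigma B\|\le1$, this hull contains $v=(1-\delta)\Sigma B\omega/\sqrt k$. Averaging over $\omega$ and using (10), we get

$$\|Q_q\|_\infty\ge\frac{(1-\delta)\gamma}{(1-(1-\delta)\gamma^2)\sqrt k}\sum_z\bar q(z)\,\mathbb E\,D(z,z'), \tag{13}$$

where $D(u,v)=\min_{a\in\mathbb R}N(u-av)$ and the expectation is over $z'\sim p(z,\cdot)$.

*Step 3: the cost of one move.* Let $z\ne0$. By (9), for every $a$,

$$N(z-az')\ge|a|\,D(\eta,z)\qquad\text{and}\qquad N(z-az')\ge N(z)-|a|\,N(z').$$

Eliminating $|a|$ gives $D(z,z')\,[N(z')+D(\eta,z)]\ge D(\eta,z)\,N(z)$. By (9) and (12),

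$$N(z')+D(\eta,z)\le|c|N(z)+2N(\eta)\le(1+\sigma)N(z)+4\sigma\theta.$$

Also $N(z)\ge z^\top Bz/\sqrt3$, because $\|z\|\le1$. Hence

$$D(z,z')\ge D(\eta,z)\,\psi(z^\top Bz),\qquad\psi(t)=\frac t{(1+\sigma)t+7\sigma\theta}.$$

The map $D(\cdot,z)$ is a seminorm, so Jensen's inequality and (9) give

$$\mathbb E\,D(z,z')\ge(1-\delta)\,\sigma\,\psi(z^\top Bz)\,\frac1k\sum_jD(e_j,z). \tag{14}$$

*Step 4: averaging over coordinates.* We claim that

$$\frac1k\sum_jD(e_j,z)\ge\kappa_r\tau,\qquad\kappa_r=\max\Big\{\frac{1-1/r}{\sqrt3},\ 1-\frac3{\sqrt r}\Big\}. \tag{15}$$

Let $n=Bz/\|Bz\|$. By (12),

$$\sqrt3\,D(e_j,z)\ge\|(I-nn^\top)Be_j\|\ge e_j^\top(I-nn^\top)Be_j.$$

The right sides sum to $\operatorname{tr}B-n^\top Bn\ge k\tau(1-1/r)$. This gives the first bound.

For the second, let $a$ attain $D(e_j,z)$. Then $\|Be_j-aBz\|\le\sqrt3\,N(e_j)\le\sqrt3\,\|Be_j\|$, so $|a|\,\|Bz\|\le3\|Be_j\|$. Using the $j$th coordinate in (12),

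$$D(e_j,z)\ge B_{jj}-3\|Be_j\|\,|n_j|.$$

By Cauchy–Schwarz, the sum over $j$ is at least $k\tau-3\|B\|_F$. Finally $\|B\|_F^2\le\theta k\tau\le(k\tau)^2/r$. This proves (15).

*Step 5: averaging over the design.* Let $\hat z_i$ be the coordinates of $z$ in the eigenbasis. Then $\sum_i\hat z_i^2\le1$ and $\sum_z\bar q(z)\hat z_i^2=1/b_i$. Since $\psi$ is concave and $\psi(0)=0$,

$$\psi(z^\top Bz)\ge\sum_{i\ge r}\hat z_i^2\,\psi(b_i).$$

The mean of $b_r,\dots,b_k$ is at most $\tau$. By convexity of the reciprocal,

$$\sum_z\bar q(z)\psi(z^\top Bz)\ge\sum_{i\ge r}\frac1{(1+\sigma)b_i+7\sigma\theta}\ge\frac{k-r+1}{(1+\sigma)\tau+7\sigma\theta}\ge\frac{k-r+1}{\tau\,(1+8\sigma k/r)}. \tag{16}$$

*Step 6: conclusion.* Combine (13)–(16), noting that $z=0$ contributes nothing to (16). The factor $\tau$ cancels, so the resulting lower bound on $\|Q_q\|_\infty$ does not depend on $q$. As $\delta\to0$, it tends to

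$$F_r=\gamma\,\kappa_r\cdot\frac{k-r+1}k\cdot\frac1{1+8\sigma k/r}\cdot\frac{\sqrt k}\sigma.$$

We have $\Gamma(q)\ge\|Q_q\|_\infty-1$. Also $\Gamma(q)\ge1$, since $I-Q_q$ is a nonzero projection. Therefore $\Gamma^*\ge\max\{F_r-1,\,F_r/2\}$.

For $r=\lfloor k/2\rfloor+1$, the first four factors of $F_r$ are at least $\frac12$, $\frac1{2\sqrt3}$, $\frac12$ and $\frac1{17}$. This gives $\Gamma^*\ge\sqrt k/(500\sigma)$.

For the other bound we may assume $4k^{-1/3}+11\sqrt\sigma<1$. Then $r=\lceil k^{2/3}+k\sqrt\sigma\rceil\le k$, and the four factors are at least

$$1-\sqrt\sigma,\qquad1-3k^{-1/3},\qquad1-k^{-1/3}-\sqrt\sigma,\qquad1-8\sqrt\sigma.$$

Since also $1\le\sqrt\sigma\cdot\sqrt k/\sigma$, we obtain $F_r-1\ge(1-4k^{-1/3}-11\sqrt\sigma)\sqrt k/\sigma$. $\square$

**Remark 3.** The restriction $k\ge2$ is necessary, because $\Gamma^*(1,\gamma)\le3$ for every $\gamma$. To see this, change sign so that $\phi(s^*)=\|\phi\|_\infty$ at some state $s^*$. Let $f$ be the unnormalized $\gamma$-discounted occupation measure from $s^*$, stopped on leaving $\{\phi>0\}$. Take $d=f/\phi$ on that set and zero elsewhere. Then $L^\top f=\mathbf 1_{s^*}-\xi$, where $\xi\ge0$ has mass at most one and is supported on $\{\phi\le0\}$. Thus $A_d\ge\|\phi\|_\infty$ and $\|Q_d\|_\infty\le2$.

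### 4.3 Designs of Bounded Support

Define $\Gamma^*_\ell(k,\gamma)$ like $\Gamma^*$, but with designs restricted to at most $\ell$ states. Let $p_k$ be the maximal projection constant. This is the supremum, over finite sets $X$ and $k$-dimensional subspaces of $\mathbb R^X$, of the least $\|\cdot\|_\infty$-norm of a projection onto the subspace. König (1985) proved that $p_k\ge\sqrt k-1$ for infinitely many $k$.

For every $k$ we have $p_k\ge\sqrt{k/3}$. Indeed, a projection onto the linear functions on $\{\pm1\}^k$ has entries $z^\top u(z')$, with $\sum_{z'}u(z')z'^\top=I$. Taking traces gives $\sum_{z'}\|u(z')\|\ge\sqrt k$. By the moment bound used in (12), the mean absolute row sum is at least $\sqrt{k/3}$.

**Theorem 7** (Optimality of Theorem 4). *For all $k$, $\ell$ and $\gamma\in[0,1)$,*

$$\Gamma_\ell^*(k,\gamma)\ge\frac{1+\gamma}{1-\gamma}\,p_k-1.$$

*Proof.* Fix a $k$-dimensional subspace of $\mathbb R^X$, spanned by the coordinates of a feature map $\phi$. Let $S=X\times\{1,\dots,J\}$. The state $(z,i)$ has feature vector $\phi(z)$, and a transition keeps $z$ and resamples $i$ uniformly.

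Let $q$ be a design on at most $\ell$ states, with first marginal $\bar q$. Put $\Sigma=\sum_z\bar q(z)\phi(z)\phi(z)^\top$. Then $A_q=(1-\gamma)\Sigma$, and we may assume $\Sigma\succ0$. The matrix $\Pi(z,z')=\phi(z)^\top\Sigma^{-1}\phi(z')\bar q(z')$ is a projection onto the subspace.

Choose a row $z_0$ of $\Pi$ with the largest absolute sum, and let $\epsilon(z)$ be the sign of $\Pi(z_0,z)$. Set $V(z,i)=\epsilon(z)$ on the support of $q$ and $V(z,i)=-\epsilon(z)$ elsewhere. If $\ell_z$ support points have first coordinate $z$, then on the support

$$(LV)(z,i)=\epsilon(z)\,(1+\gamma-2\gamma\ell_z/J).$$

Therefore

$$\|Q_q\|_\infty\ge(Q_qV)(z_0,1)\ge\frac{1+\gamma-2\ell/J}{1-\gamma}\,\|\Pi\|_\infty.$$

Let $J\to\infty$ and take the supremum over subspaces. $\square$

**Remark 4.** The three lower bounds extend to any estimator that uses the rewards only through $\Phi^\top\Xi_qR_\pi$, provided its guarantee is to hold for all rewards. This includes the limits of gradient TD, least-squares TD and their regularized versions. The reward $L\Phi x_q$ gives the same statistic and has a representable value function, so a finite constant forces the output $x_q$. If $A_q$ is singular, two distinct representable value functions share the statistic, and no finite constant is possible. Arguments of this kind appear in Perdomo et al. (2023) and Amortila et al. (2023). Estimators outside this class, such as a full tabular model, can reach constant one.

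## 5 Conclusion & Future Work

With the right design, off-policy one-step TD is always stable and satisfies (1) with the on-policy constant, and no design guarantees a smaller one. In the supremum norm, the optimum is asymptotically that constant times $\sqrt k$. In least-squares design, a support of order $k^2$ already achieves the optimal worst-case order. For TD with $k\ge2$, bounding the support costs a further factor of order $1/\sqrt{1-\gamma}$.

Our guarantees concern the limit of the iterates, and we report no experiments. The trace $\zeta_t$ can have infinite variance, and Theorem 1 covers only step-sizes $c/(t+1)$. Three questions remain open: finite-time bounds that keep the optimal constants, the exact value of $\Gamma^*(k,\gamma)$ for small $k$, and an online method for finding the sparse design of Theorem 4.
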